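# Optimal Regret for Correlated Combinatorial Bandits in Online Resource Allocation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A decision-maker repeatedly divides a budget among $K$ entities. It is helped by *pseudo-rewards*, which bound the conditional mean reward of one budget choice given the reward of another. Gupta, Zuo, Joe-Wong, Joshi and Yağan bounded the regret in this model by one logarithmic term for each competitive base arm. We give an anytime algorithm with regret $\Lambda\log T+O((\log T)^{3/4}\log\log T)$, where $\Lambda$ is the value of a covering program in the expected pseudo-rewards. This coefficient is at most one sixteenth of the earlier one, and it can vanish even when every suboptimal base arm is competitive. When it vanishes the regret is bounded, and no weaker condition on the expected pseudo-rewards guarantees this. For independent entities with pseudo-rewards inside each entity, $\Lambda$ is exactly the best coefficient that depends only on the expected pseudo-rewards, and we attain it in polynomial time under an integer budget. For arbitrarily dependent entities and upper semicontinuous pseudo-rewards, a refinement matches the lower bound of the individual instance, outside an explicit borderline case.

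**KEYWORDS:** Resource allocation, combinatorial bandits, pseudo-rewards, regret lower bounds

## 1 INTRODUCTION

### 1.1 Background and Motivation

Dividing power among channels, or servers among queues, means choosing levels $a_1,\dots,a_K$ to maximize $\mathbb E\sum_k f_k(a_k,X_k)$ under budget constraints. When the law of the hidden states $X_k$ is unknown, this is a combinatorial bandit problem whose base arms are the pairs (level, entity) [2]. Base arms share hidden states, so a sample of one is informative about others.

Gupta et al. [1] encode this information by pseudo-rewards. Their main theorem gives regret $C\cdot O(\log T)+O(1)$, where $C$ counts the base arms whose means are not bounded tightly enough by samples of the optimal allocation. They give no lower bound.

**Why counting base arms is not enough.** A loose bound on a base arm matters only if it lets a whole feasible allocation look better than the optimum. Moreover, one suboptimal base arm may rule out many others, and weak evidence from several base arms can be pooled. The right coefficient of $\log T$ has to reflect all three effects.

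### 1.2 Main Contributions

**A smaller regret bound.** Theorem 1 gives the coefficient $\Lambda$ for arbitrary constraints, pseudo-rewards and dependence. It does not require a unique optimum, and its remainder is polynomial in the number of base arms. Proposition 1 shows that $\Lambda$ is below both the coefficient of [1] and the correlation-agnostic coefficient of [4].

**Matching lower bounds.** Theorem 2 shows that our condition for bounded regret is exact. It also shows that $\Lambda$ cannot be improved by any constant factor for independent entities with pseudo-rewards inside each entity.

**Efficient implementation.** Theorem 3 attains this optimal coefficient in polynomial time under an integer budget. For general constraints and dependence, it improves on [1] using only the offline oracle.

**Instance optimality under dependence.** Theorem 4 uses the joint law of the observed rewards to match the lower bound of the individual instance.

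### 1.3 Related Works

Pseudo-rewards and competitive arms come from the single-play model of [3], and [1] is the closest work to ours. For semi-bandits without pseudo-rewards, worst-case tight gap-dependent bounds appear in [4, 5] and instance-dependent lower bounds in [6]. Cuvelier et al. [7] solve the lower-bound program in polynomial time for uncorrelated Gaussian rewards. We reuse their reduction to base-arm counts and their idea of finding violated constraints by budgeted maximization.

Our program has the form introduced by Graves and Lai [8], and it pools one-sided divergences as in Lipschitz bandits [9]. General algorithms approach the Graves–Lai bound under additional assumptions: parametric rewards and a continuous optimal design [10], finite reward alphabets [11], or unique optima and regular densities [12]. They treat each of the exponentially many allocations as a separate arm. The pseudo-reward model need not satisfy any of these assumptions, and for general nonparametric classes the bound can be unattainable [13].

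The pattern of estimating, testing and then committing is taken from [12, 14]. Bounded regret in other structured models is studied in [11, 15, 16].

## 2 PROBLEM SETUP

### 2.1 Resource Allocation as a Combinatorial Bandit

There are $K$ entities and $A$ budget levels. An allocation is a set $S$ of base arms $(a,k)$, one for each entity $k$. The family $\mathcal F$ of feasible allocations is known and arbitrary. Let $E$ be the set of base arms used by $\mathcal F$, let $E_k$ be those of entity $k$, and put $d=|E|\le KA$. For a vector $y$, write $y(S)=\sum_{e\in S}y_e$.

In each round a vector $R\in[0,1]^E$, with $R_{(a,k)}=f_k(a,X_k)$, is drawn independently from an unknown law $P$ with mean $\mu$. The decision-maker plays $S_t\in\mathcal F$ and observes $(R_e)_{e\in S_t}$. We write $P_S$ for the law of $(R_e)_{e\in S}$. Define
$$\mathrm{opt}=\max_S\mu(S),\qquad \Delta_S=\mathrm{opt}-\mu(S),\qquad Reg(T)=\mathbb E\sum_{t\le T}\Delta_{S_t}.$$
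This regret is at least the $\alpha$-approximation regret of [1]. Our offline oracle maximizes $y(S)$ exactly, a property also used in Eq. (19) of [1].

We assume that some allocation is suboptimal. Let $\Delta$ and $\Delta_{\max}\le K$ be the smallest positive gap and the largest gap. Let $E^*$ be the union of all optimal allocations. For $j\notin E^*$, put $\Delta_j=\min_{S\ni j}\Delta_S$.

### 2.2 Correlation Model

**Definition 1 (Pseudo-rewards [1] and profile).** *Pseudo-rewards are known measurable maps $s_{j,e}:[0,1]\to[0,1]$, with $s_{e,e}$ the identity, such that*
$$\mathbb E[R_j\mid R_e]\le s_{j,e}(R_e)\quad\text{a.s.}\tag{1}$$
*The profile is the unknown matrix $\phi_{j,e}=\mathbb E\,s_{j,e}(R_e)$. It satisfies $\phi_{j,e}\ge\phi_{j,j}=\mu_j$.*

Pseudo-rewards are *within-entity* if $s_{j,e}\equiv1$ whenever $j$ and $e$ belong to different entities.

Any known independence is recorded in a family $\mathcal G$ of sets of entities. It contains all singletons, and for each $G\in\mathcal G$ the states $(X_k)_{k\in G}$ are mutually independent. Taking only the singletons assumes nothing and gives the model of [1].

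An algorithm is *consistent* on a class of laws if $Reg(T)=o(T^a)$ for every $a>0$ at every law in the class.

## 3 PROPOSED ALGORITHM

### 3.1 From Confidence Indices to Pooled Evidence

The Corr-UCB-RA algorithm of [1] gives each base arm the smallest of its pseudo-reward confidence bounds, and plays the allocation with the largest total. We instead measure the evidence that a whole collection of plays provides.

Let $\mathrm{kl}$ be the Bernoulli relative entropy. Put $\mathrm{kl}^+(p,x)=\mathrm{kl}(p,x)$ if $p<x$, and $0$ otherwise. This function is nonincreasing in $p$ and nondecreasing in $x$. By Pinsker's inequality it is at least $2((x-p)^+)^2$.

A *scenario* is a pair $(S,x)$ with $S\in\mathcal F$ and $x\in[0,1)^S$. It stands for the hypothesis that $\mu_j\ge x_j$ for all $j\in S$. A *plan* is a vector $n\in\mathbb R_{\ge0}^{\mathcal F}$, with size $|n|=\sum_Sn_S$ and counts $w_e=\sum_{S\ni e}n_S$.

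**Definition 2 (Evidence).** *For a matrix $\theta\in[0,1]^{E\times E}$, the evidence of $n$ against $(S,x)$ is*
$$I^\theta(n;S,x)=\max_{G\in\mathcal G}\sum_{k\in G}\sum_{e\in E_k}w_eD^\theta_e(S,x),\qquad D^\theta_e(S,x)=\max_{j\in S}\mathrm{kl}^+(\theta_{j,e},x_j).$$

### 3.2 The Proposed Plan-and-Check Algorithm

The algorithm proceeds in runs $r=1,2,\dots$, each divided into stages $i=1,2,\dots$. When a run ends, the next starts with fresh data. Index $(r,i)$ has the parameters
$$m=2^ri,\qquad z=6\log(2dm),\qquad h=\lceil m^2z\rceil,\qquad \ell=i^3+2,$$
$$N=\big\lceil\exp(1^3+\dots+(i-1)^3)\big\rceil,\qquad \tau=\sqrt{(\ell+z)/N}.$$
We add the subscript $i$ when needed.

Plays are made in batches, each fixed before it begins. The *averages* of a batch are the empirical means of $s_{j,e}(R_e)$ over those of its rounds in which $e$ is played. Fix an allocation containing $e$ for each $e\in E$. A *sweep* plays each of these $d$ allocations $h$ times.

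**Survey $(r,i)$** is one sweep. Its averages $\hat\phi$ give empirical means $\hat\mu_e=\hat\phi_{e,e}$ and empirical gaps $\hat\Delta_S$. Let $\hat S^e$ maximize $\hat\mu(S)$ over $S\ni e$. This takes one oracle call, with the weight of $e$ raised by $K+1$. The survey returns
$$\hat E=\{e:\hat\Delta_{\hat S^e}\le2K/m\}.$$

Run $r$ opens with survey $(r,1)$. It sets $E_0=\hat E$ and takes the *candidates* $\mathcal F_0=\{\hat S^e:e\in\hat E\}$, whose union is $E_0$. Stage $i$ then has four steps.

1. **Exploit.** Play each candidate $N$ times, obtaining averages $\tilde\phi$ with diagonal $\tilde\mu$. Let $\tilde u_j$ be $(\min_{e\in E_0}\tilde\phi_{j,e}-\tau)^+$, rounded down to a multiple of $\tau$. Put $v=\min_{S\in\mathcal F_0}\tilde\mu(S)+K\tau$ and
$$\hat{\mathcal B}=\{(S,x):\ x_j\in\tau\mathbb Z\cap[0,\tilde u_j]\text{ for }j\in S,\ \ x(S)>v\}.$$
If this set is empty, that is, if $\max_S\tilde u(S)\le v$, go to the next stage.
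2. **Survey.** Carry out, in order, those of the surveys $(r,2),\dots,(r,i)$ not yet carried out. End the run as soon as one returns $\hat E\ne E_0$. From survey $(r,i)$, set $\theta_{j,e}=\min\{1,\hat\phi_{j,e}+2/m\}$.
3. **Plan.** Call $n$ *valid* if $I^\theta(n;S,x)\ge\ell$ for all $(S,x)\in\hat{\mathcal B}$. Among valid plans of size at most $dh\ell$, choose one of least *price* $\sum_Sn_S(\hat\Delta_S+2K/m)$. If there is none, end the run.
4. **Check.** In one batch, play each $S$ exactly $\lceil n_S\rceil$ times and also make one sweep. End the run if any average exceeds the corresponding $\theta_{j,e}$.

Validity, size and price depend on $n$ only through $w\in\mathbb R^d$. By Carathéodory's theorem we take the chosen plan to have at most $d$ nonzero entries.

## 4 REGRET BOUNDS AND ANALYSIS

### 4.1 Main Results

We first recall the earlier bound. Put
$$u_j=\min_{e\in E^*}\phi_{j,e},\qquad \mathcal C_\rho=\{j\notin E^*:u_j-\mu_j>\rho\Delta_j/K\}.$$
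For a sum of $K$ rewards, the smoothness function of [1] is $g(y)=Ky$, so its competitive base arms form the set $\mathcal C_1$. For a unique optimum, Theorem 1 of [1] states that Corr-UCB-RA satisfies
$$Reg(T)\le\sum_{j\in\mathcal C_1}\frac{8K^2\max_{S\ni j}\Delta_S}{\Delta_j^2}\,\log T+O(1).\tag{2}$$

**Definition 3 (Competitive allocations and threats).** *An allocation $S$ is competitive if $u(S)>\mathrm{opt}$. A threat is a scenario with $x_j\le u_j$ for all $j\in S$ and $x(S)>\mathrm{opt}$. With $\mathcal B$ the set of threats, define*
$$\Lambda=\inf\Big\{\sum_S\eta_S\Delta_S:\ \eta\ge0,\ \ I^\phi(\eta;S,x)\ge1\text{ for all }(S,x)\in\mathcal B\Big\}.\tag{3}$$

We write $\Lambda_{\rm dep}$ when $\mathcal G$ consists of the singletons, and $\Lambda_{\rm ind}$ when it contains the set of all entities. Then $\Lambda_{\rm ind}\le\Lambda\le\Lambda_{\rm dep}\le K\Lambda_{\rm ind}$.

Since $u=\mu$ on $E^*$, every threat satisfies
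$$\Delta_S>0,\qquad x(S)-\mu(S)>\Delta_S,\qquad D^\phi_e(S,x)=0\ \text{ for }e\in E^*.\tag{4}$$
So optimal allocations contribute no evidence in (3). Each $D^\phi_e$ is finite, and hence $\Lambda=0$ exactly when no allocation is competitive.

Let $\kappa=\min\{1-\phi_{j,e}:\phi_{j,e}<1\}$. Below, $c$ denotes a universal constant and $B$ a quantity bounded by a universal polynomial in $d$, $1/\Delta$ and $1/\kappa$. Both may change from line to line.

**Theorem 1 (Upper bound).** *On every instance, Plan-and-Check has the following properties.*

*(a) For all $T\ge16$,*
$$Reg(T)\le\Lambda\log T+B(\log T)^{3/4}\log\log T.$$

*(b) If no allocation is competitive, then for all $T$,*
$$Reg(T)\le\frac{dK^2\Delta_{\max}}{\Delta^2}\exp\Big(c\log^{3/4}\frac{2dK}{\Delta}\Big).$$

*In particular, $Reg(T)\le(1+\varepsilon)\Lambda\log T+O(1)$ for every $\varepsilon>0$.*

**Proposition 1 (Size of the coefficient).**
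$$\Lambda_{\rm dep}\le\min\Big\{\sum_{j\in\mathcal C_1}\frac{K^2}{2\Delta_j},\ \sum_{j\in\mathcal C_{1/2}}\frac{2K}{\Delta_j}\Big\}.$$

**Theorem 2 (Lower bound).** *Fix any $\mathcal F$ and any matrix $\phi$ with $0<\phi_{j,j}<1$ and $\phi_{j,j}\le\phi_{j,e}\le1$.*

*(a) Suppose some allocation is competitive. Then there are pseudo-rewards and a law with profile $\phi$ at which every algorithm consistent on the laws satisfying (1) has $\liminf Reg(T)/\log T>0$.*

*(b) Suppose $\phi_{j,e}=1$ across different entities, and let $\varepsilon>0$. Then there are within-entity pseudo-rewards and a law with independent entities and profile $\phi$ at which*
$$\liminf_{T\to\infty} Reg(T)/\log T\ge\Lambda_{\rm ind}-\varepsilon$$
*for every algorithm consistent on the laws that satisfy (1) and have independent entities.*

**Theorem 3 (Computation).** *Count arithmetic, rounding, logarithms and exponentials as single operations. Note that $m^2$ never exceeds the number of rounds played before Step 3.*

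*(a) Suppose the entities are known to be independent, the pseudo-rewards are within-entity, the levels lie in $\{0,\dots,Q\}$, and the constraint is $\sum_ka_k\le Q$ or $\sum_ka_k=Q$. Then Step 3 can be replaced by a procedure using $\mathrm{poly}(K,Q,m)$ operations, and Theorem 1 still holds.*

*(b) In general, Step 3 can be replaced by a procedure using at most $dh\ell+1$ oracle calls. Theorem 1(b) still holds, and Theorem 1(a) holds with $\sum_{j\in\mathcal C_1}K^2/\Delta_j$ in place of $\Lambda$.*

### 4.2 Proofs

**Proof of Proposition 1.** By (4), every threat has some $j\in S$ with $x_j-\mu_j>\Delta_S/K$. Then $j\in\mathcal C_1$ and $D^\phi_j\ge2\Delta_j^2/K^2$. For each $j\in\mathcal C_1$, put weight $K^2/(2\Delta_j^2)$ on an allocation of gap $\Delta_j$ containing $j$. This is feasible in (3), which proves the first bound.

For the second bound we use a variational form of the amortization in [5]. For $j\in\mathcal C_{1/2}$ let
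$$\psi_j(y)=2\Big(\frac1{\sqrt{2y}}-\frac{\Delta_j}{2K}\Big)^+,\qquad\text{so that}\quad\int_0^\infty\psi_j=\frac{2K}{\Delta_j}.$$
Let $\eta$ maximize $\sum_j\int_0^{w_j}\psi_j-\sum_S\eta_S\Delta_S$ over plans supported on suboptimal allocations. The maximum exists and is nonnegative, so $\sum_S\eta_S\Delta_S\le\sum_j2K/\Delta_j$. First-order optimality gives $w_j>0$ on $\mathcal C_{1/2}$, and
$$\sum_{j\in S\cap\mathcal C_{1/2}}\psi_j(w_j)\le\Delta_S\quad\text{for every suboptimal }S.$$
Suppose a threat had evidence below $1$. Pinsker's inequality would give $x_j-\mu_j\le(2w_j)^{-1/2}\le\Delta_S/(2K)+\psi_j(w_j)/2$ on $S\cap\mathcal C_{1/2}$. The other $j\in S$ have $x_j-\mu_j\le\Delta_S/(2K)$. Summing gives $x(S)-\mu(S)\le\Delta_S$, which contradicts (4). ∎

For Theorem 1, call a survey or check batch *accurate* if all its averages are within $1/m$ of $\phi$. Call an exploitation batch accurate if they are within $\tau$. Hoeffding's inequality and a union bound give, conditionally on the past,
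$$\Pr(\text{a batch of index }(r,i)\text{ is inaccurate})\le2d^2e^{-2z}\le m^{-10}/100.\tag{5}$$
For exploitation batches the bound holds with an extra factor $e^{-\ell}$.

**Lemma 1 (Wrong candidates are rejected).** *Suppose $\delta=\max_{S\in\mathcal F_0}\Delta_S>5K\tau_i$. Given the history before stage $i$, the run survives that stage with probability at most $2e^{-\ell_i}$.*

*Proof.* The exploitation batch is inaccurate with probability at most $e^{-\ell}$, so suppose it is accurate. Take an optimal $S^*$. For $j\in S^*$, let $x_j$ be $(\mu_j-2\tau)^+$ rounded down to a multiple of $\tau$. Since $\phi_{j,e}\ge\mu_j$, we have $x_j\le\tilde u_j$. Also
$$x(S^*)\ge\mathrm{opt}-3K\tau>\mathrm{opt}-\delta+2K\tau\ge v.$$
Thus $(S^*,x)\in\hat{\mathcal B}$, and the run survives only by passing the check of a valid plan.

Condition on the history before that check, and let $G$ attain the maximum in $I^\theta(n;S^*,x)$. Consider the base arms $e$ of entities in $G$ that have $D^\theta_e>0$. For each, choose $j\in S^*$ attaining $D^\theta_e$, and put $Y_e=s_{j,e}(R_e)-\theta_{j,e}$. Convexity and $\phi_{j,e}\ge\mu_j\ge x_j$ give, for $t_e\ge0$,
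$$\mathbb E\exp(-t_eY_e)\le\exp(t_e\theta_{j,e})\big(1-x_j+x_j\exp(-t_e)\big).$$
The infimum of the right side over $t_e\ge 0$ is $\exp(-D^\theta_e)$.

Each round plays one base arm per entity, so all samples of these variables in the batch are mutually independent. If the check passes, the sum of $t_eY_e$ over these samples is nonpositive. By Markov's inequality this has probability at most $\exp(-\sum_ew_eD^\theta_e)\le\exp(-\ell)$. ∎

Call a run *right* if all its candidates are optimal and $E_0=E^*$.

**Lemma 2 (Right runs are cheap).**

*(a) An accurate survey has $\hat E\supseteq E^*$. If also $m>4K/\Delta$, then $\hat E=E^*$ and $\hat S^e$ is optimal for all $e\in\hat E$.*

*(b) In a right run, an accurate exploitation batch gives $\tilde u\le u$, $v\ge\mathrm{opt}$ and $\hat{\mathcal B}\subseteq\mathcal B$.*

*(c) Suppose a right run reaches Step 3 of stage $i$, its exploitation batch and survey of index $i$ are accurate, and $m>4K/\Delta$. Then a plan is found, and an accurate check passes.*

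*(d) There is $m_1$ with $4K/\Delta<m_1\le B$ such that, if in addition $m\ge m_1$, the survey and check of index $i$ have total regret at most $\Lambda\ell+Bh$.*

*Proof.* Part (a) follows from $|\hat\Delta_S-\Delta_S|\le2K/m$. Part (b) follows directly from the definitions.

For (c), accuracy of the survey gives $\min\{1,\phi+1/m\}\le\theta\le\phi+3/m$ entrywise, so an accurate check passes. By (b) and (4), each scenario in $\hat{\mathcal B}$ has some $j$ with $x_j-\theta_{j,j}>\Delta/K-3/m>1/m$. The plan consisting of $\ell$ sweeps has size $dh\ell$ and evidence at least $2h\ell/m^2\ge\ell$, so it is valid.

For (d), let $H$ be the binary entropy, let $0<\xi<1$, and put $p'=p+\xi(1-p)$. We claim that
$$\mathrm{kl}^+(p',x)\ge(1-\xi)\,\mathrm{kl}^+(p,x)-H(\xi)\qquad(0\le x<1).\tag{6}$$
Indeed, $H(p')\le H(\xi)+(1-\xi)H(p)$, so for $0<x<1$,
$$\mathrm{kl}(p',x)-(1-\xi)\mathrm{kl}(p,x)=\xi\log(1/x)-H(p')+(1-\xi)H(p)\ge-H(\xi).$$
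This proves (6) for $x\ge p'$. The case $p<x<p'$ follows from the case $x=p'$ by monotonicity, and the case $x\le p$ is trivial.

Take $\eta$ feasible in (3), supported on suboptimal allocations, with cost at most $\Lambda+1/m$. Then $|\eta|\le(\Lambda+1)/\Delta\le B$ by Proposition 1. With $\xi=3/(\kappa m)$ we have $\theta\le\phi+\xi(1-\phi)$ entrywise. When $\xi<1$, inequality (6) gives, for every threat,
$$I^\theta(\eta;S,x)\ge1-\zeta,\qquad\zeta=\xi+K|\eta|H(\xi)\le B(\log m)/m.$$
Choose $m_1\le B$, larger than $4K/\Delta$, so that $m\ge m_1$ ensures $\xi<1$, $\zeta\le1/2$ and $h\ge2|\eta|$. Then $\ell\eta/(1-\zeta)$ is valid and has size at most $dh\ell$.

The price of one play of $S$ lies in $[\Delta_S,\Delta_S+4K/m]$. The chosen plan therefore satisfies
$$\sum_Sn_S\Delta_S\le\ell(1+2\zeta)\Big(\Lambda+\frac{1+4K|\eta|}m\Big)\le\Lambda\ell+B\,\frac{\ell\log m}m\le\Lambda\ell+Bh,$$
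where we used $\ell\le m^3$. Rounding and the two sweeps add at most $(d+2dh)K$. ∎

**Proof of Theorem 1.** Runs use fresh samples, so we may generate them independently and then concatenate them. Let $p_r$ be the probability that runs $1,\dots,r-1$ all end. This event is independent of run $r$.

Let $r_0$ be the first $r$ with $2^r>4K/\Delta$, so $2^{r_0}\le8K/\Delta$. By Lemma 2, a run $r\ge r_0$ whose batches are all accurate is right and never ends. Summing (5) over its batches gives
$$p_r\le2^{-10(r-1)}\qquad(r>r_0).\tag{7}$$
Put
$$\lambda=r+\log(2dK/\Delta),\qquad V_r=d\,(4^r\Delta_{\max}+K^2/\Delta)\exp(c\lambda^{3/4}).$$
By (7), $\sum_rp_rV_r$ is at most the bound in part (b), with a larger $c$.

Fix a run $r$. Let $Z_i$ be the regret of its survey and check of index $i$, counting zero for a batch that is not carried out. For any plan of size at most $2dh\ell$,
$$Z_i\le b_i:=3dh_i\ell_i\Delta_{\max}\le c\,d\Delta_{\max}4^r\lambda\,i^6.$$
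We bound the expected regret of the run on each of three events.

*Case 1: some candidate is suboptimal.* Condition on the opening survey and let $\delta\ge\Delta$ be as in Lemma 1. Let $i_0$ be the least index such that $5K\tau_i<\delta$ for all $i\ge i_0$. Since $\tau_1>1$, we have $i_0\ge2$. Since $\ell_i+z_i\le c\lambda i^3$ and $\log N_i\ge(i-1)^4/4$, we have $i_0\le c\lambda^{1/4}$.

Minimality gives $N_{i_0-1}\le25K^2(\ell_{i_0-1}+z_{i_0-1})/\delta^2$, and hence
$$N_{i_0}\le2\exp(i_0^3)N_{i_0-1}\le(K/\delta)^2\exp(c\lambda^{3/4}).$$
By Lemma 1, stage $i\ge i_0$ is reached with probability at most
$$\prod_{p=i_0}^{i-1}2\exp(-p^3-2)\le2^{-(i-i_0)}\cdot\frac{2N_{i_0}}{N_i}.$$
Exploitation in stage $i$ costs at most $d\delta N_i$, so its expected total is at most $d\delta(i_0+4)N_{i_0}\le V_r$. Also $Z_i=0$ unless stage $i$ is reached. So the expected sum of the $Z_i$ is at most $\sum_{i\le i_0}b_i+2\sum_{i>i_0}2^{-(i-i_0)}b_i\le V_r$.

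*Case 2: all candidates are optimal, but $E_0\subsetneq E^*$.* Exploitation costs nothing. For $i\ge3$, $Z_i>0$ requires survey $(r,i-1)$ to have returned $E_0$. By Lemma 2(a), that survey was then inaccurate. The contribution of this case is at most $b_1+b_2+\sum_{i\ge3}b_i(i-1)^{-10}\le V_r$.

*Case 3: the run is right.* Exploitation again costs nothing.

Suppose first that no allocation is competitive, so $\mathcal B=\emptyset$. By Lemma 2(b), stage $i$ goes beyond Step 1 only if its exploitation batch is inaccurate. It then costs at most $b_1+\dots+b_i$. The contribution is at most $b_1+\sum_ii^{-10}(b_1+\dots+b_i)\le V_r$. Summing the three cases with weights $p_r$ proves (b).

In general, the indices with $m<m_1$ cost at most $B$ in total. For any other index $i$, let $\mathcal E_i$ be the event that some batch of this run with index at least $i$ is inaccurate. By (5), $\Pr(\mathcal E_i)\le i^{-9}$.

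If survey $(r,i)$ is not carried out, then $Z_i=0$. If it is carried out, the run can afterwards end only at a survey, plan or check of index at least $i$. Outside $\mathcal E_i$, Lemma 2 excludes all three. Therefore
$$Z_i\le b_i\mathbb 1_{\mathcal E_i}+Bh_i+\Lambda\ell_i\,\mathbb 1\{\text{the run never ends}\}.\tag{8}$$
The first terms have expected sum at most $V_r$.

Index $i$ contributes to the first $T$ rounds only if $N_i\le T$. The largest such index $M$ satisfies
$$M\le1+(4\log T)^{1/4},\qquad\sum_{i\le M}\ell_i\le\log T+3M^3,\qquad\sum_{i\le M}h_i\le c\,4^r\lambda M^3\log(2M).$$
At most one of the runs actually played never ends, so the last term of (8) is counted for at most one run. Altogether,
$$Reg(T)\le\Lambda(\log T+3M^3)+\sum_rp_r\big(V_r+B\,4^r\lambda M^3\log(2M)\big).$$
With (7) and $\Lambda\le B$, this proves (a). ∎

The lower bounds use the standard change of measure [8, 17]. Call a law $P'$ *confusing* if $P'_S=P_S$ for every $P$-optimal $S$ and its mean vector satisfies $\max_S\mu'(S)>\mathrm{opt}$.

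**Lemma 3.** *Let an algorithm be consistent on a class containing $P$, and suppose $L=\liminf Reg(T)/\log T$ is finite at $P$. Then there is a plan $\eta$ on suboptimal allocations with $\sum_S\eta_S\Delta_S=L$ and*
$$\sum_S\eta_S\,\mathrm{KL}(P_S,P'_S)\ge1$$
*for every confusing $P'$ in the class for which these divergences are finite.*

*Proof.* Let $T_S$ count the plays of $S$. Pass to a subsequence attaining $L$ on which $\mathbb E_PT_S/\log T\to\eta_S$ for every suboptimal $S$. Let $Z$ be the fraction of rounds spent on $P$-optimal allocations. These are all suboptimal under $P'$, so consistency gives $\mathbb E_PZ\to1$ and $\mathbb E_{P'}Z\le T^{-1+o(1)}$. The chain rule and data processing [17] give
$$\sum_S\mathbb E_P[T_S]\,\mathrm{KL}(P_S,P'_S)\ge\mathrm{kl}(\mathbb E_PZ,\mathbb E_{P'}Z)\ge(1-o(1))\log T.$$
Divide by $\log T$ and take the limit. ∎

**Proof of Theorem 2.** Take $\beta\in(0,1/4)$ so small that every entry of $\phi$ below $1$ lies in $(\beta,1-\beta)$. Put $g_\beta(y)=(y-\beta)/(1-2\beta)$. Let $U_j$ be uniform on $[0,1]$ and let $\sigma_e$ be uniform signs, all independent. Whenever $\phi_{j,e}<1$, set
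$$W_{j,e}=\mathbb 1\{U_j\le g_\beta(\phi_{j,e})\}.$$
Let $W_e$ be the vector of these bits for a fixed $e$, and let $\chi$ map bit vectors injectively into $(0,1]$. Define $X_k=(W_e,\sigma_e)_{e\in E_k}$ and
$$R_e=\beta+(1-2\beta)W_{e,e}+\beta\sigma_e\chi(W_e)\in[0,1].$$
The value of $R_e$ determines $W_{e,e}$, and then $\sigma_e$ and $W_e$. For $j\ne e$ we may therefore set
$$s_{j,e}(R_e)=\beta+(1-2\beta)W_{j,e}\quad\text{if }\phi_{j,e}<1,$$
and $s_{j,e}\equiv1$ otherwise. Condition (1) holds because $W_{j,j}\le W_{j,e}$ and $\sigma_j$ is an independent centered sign. The profile of this law $P$ is exactly $\phi$.

Given a threat $(S,x)$ with $\max_jx_j<1-\beta$, define $P'$ in the same way, with $\phi_{j,e}$ replaced by $\max\{\phi_{j,e},x_j\}$ for $j\in S$. The reward functions and pseudo-rewards are unchanged, and (1) still holds. Since $x_j\le u_j$, the rewards of the base arms in $E^*$ are unchanged. Also $\mu'(S)\ge x(S)>\mathrm{opt}$. Hence $P'$ is confusing.

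(a) Fix a threat and a suitable $\beta$. For small $t>0$, the law $(1-t)P'+tP$ satisfies (1) and is confusing. Its divergences from $P$ are at most $\log(1/t)$. Lemma 3 forces $\eta\ne0$, so $L>0$.

(b) Here $U_j$ affects only the entity of $j$, so the entities are independent under both $P$ and $P'$. Let $j(e)$ be the base arm of $S$ in the entity of $e$. For every allocation $S'$,
$$\mathrm{KL}(P_{S'},P'_{S'})=\sum_{e\in S':\,\phi_{j(e),e}<1}\mathrm{kl}^+\big(g_\beta(\phi_{j(e),e}),\,g_\beta(x_{j(e)})\big)\ \xrightarrow[\beta\to0]{}\ \sum_{e\in S'}D^\phi_e(S,x).$$
Suppose the claim failed for every small $\beta$. Lemma 3 would give plans $\eta^\beta$ on suboptimal allocations with cost below $\Lambda_{\rm ind}-\varepsilon$. They are bounded, so they have a limit point as $\beta\to0$. Each fixed threat is covered for all small $\beta$, so the limit point is feasible in (3). This contradicts the definition of $\Lambda_{\rm ind}$. ∎

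**Proof of Theorem 3.** The proof of Theorem 1 needs only two things from Step 3. Returned plans must be valid with $\sum_S\lceil n_S\rceil\le2dh\ell+d$, and Lemma 2(c) and (d) must hold.

*(a) A validity test.* Put $\gamma=1/(3m)$. Given counts $w$, the evidence equals $\sum_{j\in S}J_j(x_j)$, where $J_j(y)=\sum_ew_e\mathrm{kl}^+(\theta_{j,e},y)$ is nondecreasing and $J_j(0)=0$.

For each integer $0\le p\le3Km+K$, let $x_j(p)$ be the largest point of $\tau\mathbb Z\cap[0,\tilde u_j]$ at which $J_j\le p\gamma\ell/K$. Binary search finds it in polynomial time, since $\log(1/\tau)\le m^4$. Use dynamic programming over the entity, the budget spent and the running sum of the $p_j$ to maximize
$$\sum_{j\in S}x_j(p_j)\quad\text{subject to}\quad S\in\mathcal F,\ \ \sum_{j\in S}p_j\le3Km+K.$$
If the maximum exceeds $v$, we have found a scenario in $\hat{\mathcal B}$ with evidence at most $(1+\gamma)\ell$. Otherwise the plan is valid. Indeed, a scenario in $\hat{\mathcal B}$ with evidence below $\ell$ would give the feasible choice $p_j=\lceil KJ_j(x_j)/(\gamma\ell)\rceil$, for which $x_j(p_j)\ge x_j$.

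*Finding a plan.* We use exponential weights on paths [18]. Put $L=dh\ell$. For each price target $\Gamma=1,2,\dots,2KL$ in turn, start from $y=0\in\mathbb R^E$ and maintain the plan
$$n_S=\frac{2L\exp y(S)}{1+\sum_{S'\in\mathcal F}\exp y(S')}.$$
Allocations are paths in the layered graph of pairs (entity, budget spent). Forward and backward recursions compute the flow of $n$ in this graph, and hence its counts and price. Each iteration does the following.

- If the price exceeds $(1+3\gamma)\Gamma$, let $g$ be the vector with $g(S)=-(\hat\Delta_S+2K/m)$ given by $g_e=\hat\mu_e-\max_S\hat\mu(S)/K-2/m$.
- Otherwise, if the test finds a scenario, let $g$ be its vector $D^\theta$.
- Otherwise output $n$ and stop.

In the first two cases, add $\alpha g$ to $y$, where $\alpha=2\gamma/(L\omega^2)$ and $\omega=Km^4$ bounds the range of $g(S)$ over $\mathcal F\cup\{\emptyset\}$.

Suppose a valid plan $n^*$ has size at most $L$ and price at most $\Gamma$. Put $n^\circ=(1+2\gamma)n^*$. Every update satisfies $\sum_S(n^\circ_S-n_S)g(S)\ge\gamma$. View $n^\circ/(2L)$ and $n/(2L)$ as distributions on $\mathcal F\cup\{\emptyset\}$. The relative entropy of the first from the second starts at no more than $d$. By Hoeffding's lemma, each update reduces it by at least
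$$\frac{\alpha\gamma}{2L}-\frac{\alpha^2\omega^2}8=\frac{\gamma^2}{2L^2\omega^2}.$$
We may therefore abandon a target once it has used more than $2dL^2\omega^2/\gamma^2$ updates. If all targets are abandoned, the run ends.

Any output is valid and has size at most $2L$. Flow decomposition and Carathéodory elimination reduce its support to $d$ allocations without changing the counts. If the original Step 3 has least price $\pi$, we obtain a plan of price at most $(1+1/m)(\pi+1)$. This changes only $B$ in Lemma 2(d).

*(b)* Start from $n=0$ and put $U_j=\min\{\tilde u_j,\ \theta_{j,j}+\sqrt{\ell/(2w_j)}\}$. While $\max_SU(S)>v$, add one play of a maximizer. End the run if the size would exceed $dh\ell$. At termination, each scenario in $\hat{\mathcal B}$ has some $x_j>U_j$. Since $x_j\le\tilde u_j$, Pinsker's inequality shows that the plan is valid.

Assume the hypotheses of Lemma 2(c), and put $\rho=1-3K/(m\Delta)>1/4$. Each added $S$ has $u(S)\ge U(S)>\mathrm{opt}$. So it is suboptimal and contains some $j$ with $U_j-\mu_j>\Delta_S/K$. Charge the play to this $j$. Then $j\in\mathcal C_1$ and
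$$\sqrt{\ell/(2w_j)}>\rho\Delta_S/K>1/m.$$
Each charge increases $w_j$. So $j$ is charged at most $\ell m^2/2+1\le h\ell$ times, and the size limit is respected. The regret charged to $j$ is at most
$$K+\sum_{1\le p\le\ell K^2/(2\rho^2\Delta_j^2)}\frac K\rho\sqrt{\frac\ell{2p}}\le K+\frac{K^2\ell}{\rho^2\Delta_j}.$$
Since $\rho^{-2}\le1+B/m$, Lemma 2(d) holds with the stated coefficient. ∎

### 4.3 Discussion on the Regret Bound

**Comparison with earlier bounds.** By Proposition 1, $\Lambda$ is at most one sixteenth of the coefficient in (2). It is also at most $2K\sum_{j\notin E^*}1/\Delta_j$, so it is below the coefficient of [4] as well. Both earlier coefficients depend only on $\mathcal F$ and the profile. In the setting of Theorem 2(b), no coefficient of that kind can be below $\Lambda_{\rm ind}$.

The improvement can be arbitrarily large. Take $K\ge3$, levels $\{0,\dots,2a\}$ with $a\ge1$, and the constraint $\sum_ka_k=Ka$. Give the base arms $(a,k)$ mean $1/2$ and all others mean $1/4$. Every suboptimal base arm has $\Delta_j=1/2$. In the two examples below, unspecified off-diagonal entries of $\phi$ equal $1$. Both profiles are realized by the construction in the proof of Theorem 2. In both, all $K(A-1)$ suboptimal base arms are competitive, so the coefficient in (2) is at least $16K^3(A-1)$.

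**Bounded regret with many competitive base arms.** Let $\phi_{j,(a,k)}=1/2$ for all $j\in E_k$. Then $u(S)=\mathrm{opt}$ for every $S$, and Theorem 1(b) gives bounded regret.

**Learning from suboptimal base arms.** Instead let $\phi_{j,(a+1,k)}=\mu_j$ for all $j\in E_k$. Every threat has a suboptimal base arm $j$, in some entity $k$, with $x_j>1/2$. Then $D^\phi_{(a+1,k)}\ge1/8$. For each $k$, put weight $8$ on an allocation of gap $1/2$ containing $(a+1,k)$. This shows $\Lambda_{\rm dep}\le4K$, whatever the number of levels.

## 5 INSTANCE OPTIMALITY FOR DEPENDENT ENTITIES

The profile ignores the joint law of the observed rewards. We now use that law, and assume no independence.

Suppose $R$ lies in a known compact set $\mathcal R\subseteq[0,1]^E$ on which each $s_{j,e}(R_e)$ is upper semicontinuous. The set $\mathcal R$ may be the whole cube, any finite set, or the range of known continuous reward functions on a compact state space. Let $\mathcal M$ be the class of all laws on $\mathcal R$ satisfying (1).

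Condition (1) says that $\mathbb E[g(R_e)(R_j-s_{j,e}(R_e))]\le0$ for all continuous $g\ge0$. These integrands are bounded and lower semicontinuous, so $\mathcal M$ is convex and weakly compact.

Let $\mathcal M_P$ consist of the $P'\in\mathcal M$ with $P'_S=P_S$ for all optimal $S$, and put $\bar\mu(S)=\max_{P'\in\mathcal M_P}\mu'(S)$. With the convention $0\cdot\infty=0$, the Graves–Lai constant is
$$\Lambda^*(P)=\inf\Big\{\sum_S\eta_S\Delta_S:\ \eta\ge0,\ \sum_S\eta_S\mathrm{KL}(P_S,P'_S)\ge1\text{ for all confusing }P'\in\mathcal M\Big\}.$$

**The refined algorithm.** Replace $d$ by $d'=\max\{d,|\mathcal F|\}$, and let a sweep play every allocation $h$ times. Fix an enumeration of the monomials in $K$ variables, and call the integrals of the first $m$ of them the first $m$ *moments* of a law.

Let $\mathcal N_S$ be the set of laws on $[0,1]^K$ whose first $m$ moments are within $2/m$ of the empirical moments of $S$ in survey $(r,i)$. The check now also fails if the empirical law of some $S$ lies outside $\mathcal N_S$. A plan is valid if it is valid in the old sense, or if
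$$\sum_Sn_S\inf_{\nu\in\mathcal N_S}\mathrm{KL}(\nu,P'_S)\ge\ell\tag{9}$$
for every $P'\in\mathcal M$ that has an optimal allocation occurring in $\hat{\mathcal B}$. Step 3 takes a valid plan of admissible size whose price is within $1$ of the infimum.

**Theorem 4.** *Every algorithm consistent on $\mathcal M$ has $\liminf Reg(T)/\log T\ge\Lambda^*(P)$. The refined algorithm satisfies Theorem 1 on all of $\mathcal M$, with $d'$ in place of $d$. At every $P\in\mathcal M$ for which no competitive allocation has $\bar\mu(S)=\mathrm{opt}$, it also satisfies*
$$\lim_{T\to\infty}Reg(T)/\log T=\Lambda^*(P).$$

*Proof.* For the lower bound, let $P'$ be confusing and apply Lemma 3 to $(1-t)P'+tP$ for small $t>0$. This mixture is confusing, and its divergences from $P$ are finite and at most those of $P'$. So the plan in Lemma 3 is feasible for $\Lambda^*(P)$.

For the upper bound, require accurate surveys and checks to have the first $m$ moments of each allocation within $1/m$ of the true ones as well. The final bound in (5) still holds, since $2(d'^2+d'm)(2d'm)^{-12}\le m^{-10}/100$. Lemma 2 persists, because previously valid plans remain valid.

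For Lemma 1 we use Csiszár's inequality [19, Theorem 1]. If $\mathcal N$ is defined by finitely many linear inequalities on integrals of bounded functions, then the empirical law of $n$ independent samples from $P_S$ lies in $\mathcal N$ with probability at most $\exp(-n\inf_{\nu\in\mathcal N}\mathrm{KL}(\nu,P_S))$. In the proof of Lemma 1, $S^*$ occurs in $\hat{\mathcal B}$, so (9) applies to $P'=P$. Different allocations use different rounds, so a plan satisfying (9) passes with probability at most $e^{-\ell}$. Theorem 1 follows. With the lower bound, it shows that $\Lambda^*(P)$ is finite.

Now fix $\varepsilon\in(0,1)$. Take $\eta$ feasible for $\Lambda^*(P)$, supported on suboptimal allocations, with cost at most $\Lambda^*(P)+\varepsilon$. Form $\eta^m$ by adding weight $\sqrt m$ to each optimal allocation. Let $\mathcal Q$ be the compact set of laws in $\mathcal M$ under which some $P$-competitive allocation is optimal. We claim that for all large $m$,
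$$\sum_S\eta^m_S\,\mathrm{KL}(\nu_S,P'_S)\ge1-\varepsilon\tag{10}$$
whenever $P'\in\mathcal Q$ and each $\nu_S$ has its first $m$ moments within $3/m$ of those of $P_S$.

Otherwise take counterexamples with $m\to\infty$. Then $\nu_S\to P_S$ weakly, and along a subsequence the laws in $\mathcal Q$ converge to some $P'\in\mathcal Q$. Relative entropy is jointly weakly lower semicontinuous. Hence $P'\in\mathcal M_P$ and
$$\sum_S\eta_S\mathrm{KL}(P_S,P'_S)\le1-\varepsilon.$$
Some competitive $S$ is optimal under $P'$, so $\bar\mu(S)\ge\mu'(S)\ge\mathrm{opt}$. By hypothesis $\bar\mu(S)>\mathrm{opt}$. Let $P''\in\mathcal M_P$ attain $\bar\mu(S)$. For every $t\in(0,1)$, the law $(1-t)P'+tP''$ is confusing. Each of its divergences from $P$ exceeds that of $P'$ by at most $\log(1/(1-t))$. Letting $t\to0$ contradicts the feasibility of $\eta$, which proves (10).

Under the hypotheses of Lemma 2(c), only competitive allocations occur in $\hat{\mathcal B}$. So for all large $m$, the plan $\ell\eta^m/(1-\varepsilon)$ satisfies (9) and has size at most $d'h\ell$. Its price is at most
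$$\frac{\ell}{1-\varepsilon}\Big(\Lambda^*(P)+\varepsilon+\frac{4K|\eta^m|}m\Big)\le\ell\,\frac{\Lambda^*(P)+2\varepsilon}{1-\varepsilon}.$$
Thus Lemma 2(d) holds with this coefficient, for a threshold $m_1$ that depends on $P$ and $\varepsilon$. The proof of Theorem 1 then gives $\limsup Reg(T)/\log T\le(\Lambda^*(P)+2\varepsilon)/(1-\varepsilon)$. Let $\varepsilon\to0$. ∎

## 6 CONCLUDING REMARKS

With pseudo-rewards, the logarithmic regret is governed by the cheapest way to refute the competitive allocations. This gives an exact condition on the profile for bounded regret, and the optimal profile-based coefficient for independent entities with within-entity pseudo-rewards.

The results have limits. The polynomial $B$ is not optimized, so we claim no improvement over (2) at short horizons. For dependent entities we do not claim that $\Lambda_{\rm dep}$ is tight or efficiently computable. Theorem 4 is tight there, but it enumerates all allocations and leaves its borderline case open. Continuous budget sets and approximate oracles are not treated.
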